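\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\title{\bf Learning Smooth Functionals with ReLU Networks:\\
The Minimax Rate under Every Log-Concave Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength\parindent{0pt}
\setlength{\parskip}{0.8em}

\begin{abstract}
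We determine, up to constant factors, the minimax prediction risk for regression on an $m$-times differentiable functional of an infinite-dimensional covariate. The covariate may have any log-concave law, so its principal component scores may be non-Gaussian and dependent. Let $s_d$ be the standard deviation of the $d$-th score, let $w_d$ be the sensitivity of the functional in that direction, and put $\Psi(J)=-\sum_{d\le J}\log(w_ds_d)$. Under a regularity condition that covers summable polynomial decay and generalized exponential decay of $w_ds_d$, the minimax risk is of order
\[
\max_{J\ge0}\ \exp\Big[-\frac{2m}{2m+J}\{\log n+\Psi(J)\}\Big].
\]
The design thus affects the order only through its variances. This is false without log-concavity, even for bounded, pairwise independent scores. A single penalized least squares estimator over ReLU networks attains the rate with no logarithmic loss, and without knowing the design, the basis, the sensitivities or the smoothness. For $w_ds_d\asymp d^{-\beta}$ the rate is $(\log n)^{-2m\beta}$, whereas uniform approximation bounds lead to $(\log n)^{-2m(\beta-1)}$. We also obtain the minimax rate for Lipschitz functionals and the exact order of mean-square network approximation. The lower bound rests on a random partition of unity whose derivative bounds do not depend on the dimension.
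\end{abstract}

\section{Introduction}

Predicting a scalar response from a curve without a parametric model is a basic task of functional data analysis. The classical theory uses local averaging, and its rates are expressed through small ball probabilities \cite{ferraty}. Mas \cite{mas} proved lower bounds for estimation at a point, and Meister \cite{meister} obtained logarithmic minimax rates when the worst case is also taken over designs. For a fixed design and integrated loss, much less is known. In finite dimension, by comparison, the minimax rate is classical \cite{stone}, and ReLU networks attain it up to logarithmic factors \cite{schmidt}.

Let $X=\sum_{d\ge1}\xi_d\nu_d$ be a random element of a separable Hilbert space $\mathcal H$, and let $f_0\colon\mathcal H\to\R$ have $m$ derivatives. Jiao \cite{jiao} measured the importance of the $d$-th coordinate by the product $w_ds_d$ of the directional sensitivity of $f_0$ and the magnitude of $\xi_d$. He bounded the uniform approximation error of ReLU networks from above and below in terms of $\Psi(J)=-\sum_{d\le J}\log(w_ds_d)$. The two bounds differ by the $m$-th power of the effective dimension. This factor is of lower order under generalized exponential decay, but it changes the exponent under polynomial decay, which is the usual assumption for functional data. The statistical rates were left open in \cite{jiao}. Jiao and McKeague \cite{jiaomck} subsequently obtained polynomial rates by restricting the interactions among coordinates.

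For unrestricted interactions, the closest statistical results concern Lipschitz maps. Adcock, Maier and Parhi \cite{adcock} assume independent scores. For exponentially or faster decaying eigenvalues they determine the logarithm of the minimax risk up to a constant factor, and they ask for the value of that factor. Liu \cite{liu} finds the exact order for eigenvalues $\asymp d^{-\tau}$, which is $(\log n)^{-(\tau+1)}$ for a scalar response. His scores are independent, with known laws such as the Gaussian or the uniform, in a known basis. He notes that dependent non-Gaussian inputs would need new arguments for both bounds. Bizeul and Klartag \cite{bizeul} allow dependence. They study isotropic log-concave laws in finite dimension with subexponential sample sizes, and their bounds match when polynomials approximate at the Gaussian rate.

Principal component scores are always uncorrelated, but outside the Gaussian case they have no reason to be independent. A Gaussian process conditioned to stay inside a band is a simple example. Once independence is lost, there is no tensor product basis with which to construct an estimator or a family of hard alternatives.

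We solve the problem for all log-concave designs with regularly decaying coordinates, and for every integer order of smoothness. For the functionals of \cite{jiao}, Theorem~\ref{main} shows that the minimax mean squared prediction error is of order
\begin{equation}\label{intro}
\max_{J\ge0}\Big(\frac1n\prod_{d=1}^Jw_ds_d\Big)^{2m/(2m+J)} .
\end{equation}
The $J$-th term is the classical $J$-dimensional rate on a box with sides $w_ds_d$. The maximizing $J$ tends to infinity, yet no factor depending on $J$ appears, and the remaining coordinates add nothing to the order. The theorem covers a scale of classes that also contains the Lipschitz class. It therefore extends the scalar rate of \cite{liu} to unknown dependent designs. For scalar responses sampled from the design, it also identifies the constant in the exponent asked for in \cite{adcock}. One ReLU network estimator attains all of these rates.

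The proof needs estimates that lose no power of the dimension. For the lower bound, we replace the usual grid of bumps by a smooth random partition of unity built from $1/2$-stable weights. The construction is inspired by random partitions of metric spaces and graphs \cite{leenaor,mpx} and by the Poisson--Dirichlet law \cite{pitman}. The slicing theorem of Klartag and Lehec \cite{kl} makes it applicable to every log-concave design.

For the upper bound, we replace the local Taylor polynomials of \cite{jiao,lu} by sparse polynomials of growing degree. We analyse them by conditioning on a Gaussian observation \cite{eldan} and applying a theorem of Klartag and Putterman \cite{kp}. Gaussian observations have been used in this way for first-order approximation under strongly log-concave laws; see \cite{strong} and \cite[Theorem~40]{score}, the latter crediting Bizeul and Klartag and Chandrasekaran et al. We prove the weighted higher-order version that we need. The use of slowly growing degree weights for remote coordinates follows \cite{liu}.

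Section~\ref{prelim} describes the model and the estimator. Section~\ref{analysis} states the assumptions and the results, and Section~\ref{conclusion} concludes. All proofs are in the appendix, which ends with the published results that we use.

\section{Preliminaries}\label{prelim}

\subsection{Basis Representation and Regression Model}

Let $\{\nu_d\}$ be an orthonormal basis of $\mathcal H$. Let $X$ be centered with law $\mu$, and let its scores $\xi_d=\langle X,\nu_d\rangle$ have variances $s_d^2>0$. Given sensitivities $w_d\in(0,1]$, put
\[
x_d=w_d\xi_d,\qquad x^{(p)}=(x_1,\ldots,x_p),\qquad a_d=w_ds_d .
\]
We write $|\cdot|_q$ for the $\ell^q$ norm of the entries of a vector or an array. The array $\nabla^jg$ has entries $\partial_{d_1}\cdots\partial_{d_j}g$.

\begin{definition}
Let $m\ge1$ be an integer and $q\in[2,\infty]$. The class $\mathcal C^m_q(\bm w)$ consists of the continuous $f\colon\mathcal H\to[-1,1]$ such that, for every $p$, the function $g_p(z)=f(\sum_{d\le p}z_d\nu_d/w_d)$ belongs to $C^m(\R^p)$ and satisfies $|\nabla^jg_p|_q\le1$ for $1\le j\le m$.
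\end{definition}

For $q=\infty$ the condition reads $|\mathcal D^jf(X)[\nu_{d_1},\ldots,\nu_{d_j}]|\le w_{d_1}\cdots w_{d_j}$, which is the sensitivity condition of \cite{jiao}. For $m=1$, $q=2$ and $w_d\equiv1$, it is the Lipschitz condition in the norm of $\mathcal H$.

We observe $Y_i=f_0(X_i)+\sigma\eta_i$ for $i=1,\ldots,n$, where $n\ge3$ and $\sigma>0$. The variables $X_i\sim\mu$ and $\eta_i\sim N(0,1)$ are all independent. With $\|\cdot\|_\mu$ the norm of $L^2(\mu)$, the minimax risk is
\[
\mathcal R_n(\mu)=\inf_{\widehat f}\ \sup_{f_0\in\mathcal C^m_q(\bm w)}\E\|\widehat f-f_0\|_\mu^2 .
\]
The infimum includes estimators that know $\mu$ and the class.

\subsection{Network Construction}

The basis $\{\nu_d\}$ is usually unknown. Our networks therefore read the coefficients of $X$ in a fixed reference orthonormal basis $\{e_j\}$, such as the Fourier basis. Write $t_+=\max(t,0)$ and $[t]_B=\max\{-B,\min(t,B)\}$. Let $\mathcal F_{S,M}$ be the class of functionals
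\[
X\longmapsto\big[\phi(\langle X,e_1\rangle,\ldots,\langle X,e_S\rangle)\big]_1 ,
\]
where $\phi$ is a multilayer perceptron with activation $t_+$, at most $M$ hidden layers, width at most $S$, and at most $S$ nonzero weights and biases. Let $\widehat f_n$ be a measurable minimizer, to within $1/n$, of
\begin{equation}\label{estimator}
\frac1n\sum_{i=1}^n\big\{[Y_i]_{\log n}-f(X_i)\big\}^2+\frac{SM(\log n)^7}{n}
\end{equation}
over $1\le S,M\le n$ and $f\in\mathcal F_{S,M}$. The criterion involves only the data and the reference basis. Standard arguments give the following oracle inequality.

\begin{proposition}\label{oracle}
There is a constant $C$, depending only on $\sigma$, such that for every design, every measurable $f_0$ with $|f_0|\le1$, and all $S,M\ge1$,
\[
\E\|\widehat f_n-f_0\|_\mu^2\le C\Big\{\inf_{f\in\mathcal F_{S,M}}\|f-f_0\|_\mu^2+\frac{SM(\log n)^7}{n}\Big\}.
\]
\end{proposition}

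Unless stated otherwise, the constants $C$ and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $m,q,\sigma$ and on the numbers $K,\beta$ introduced next.

\section{Error Analysis}\label{analysis}

\subsection{Design and coordinatewise decay}

Fix an integer $K\ge2$ and a number $\beta>1-1/q$.

\begin{assumption}\label{A1}
For every $p$, the vector $(\xi_1,\ldots,\xi_p)$ has a log-concave density, and the eigenvalues of its correlation matrix lie in $[K^{-1},K]$.
\end{assumption}

The correlation condition is automatic in the principal component basis. Gaussian processes are log-concave, as are series with independent uniform, Laplace or logistic scores. Log-concavity is preserved by bounded linear maps, independent sums and conditioning on convex sets.

\begin{assumption}\label{A2}
We have $1\ge a_1\ge a_2\ge\cdots$ and, for all $d\ge D\ge1$,
\[
a_d\le K(D/d)^\beta a_D,\qquad a_d\ge\exp(-K^d),\qquad a_{K^d}\le Ka_d^m .
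\]
\end{assumption}

The first inequality asks for at least polynomial decay. The other two exclude only extremely fast or irregular decay. For large enough $K$, all three hold when $a_d\asymp d^{-\beta}$, and when $a_d\asymp\exp(-cd^\rho)$ with any $c,\rho>0$.

\begin{assumption}\label{A3}
Either $e_j=\nu_j$ for all $j$, or $\E\|X-\Pi_jX\|^2\le Kj^{-1/K}$ for all $j$, where $\Pi_j$ is the projection onto $\operatorname{span}\{e_1,\ldots,e_j\}$.
\end{assumption}

This assumption concerns only the inputs of the network. It does not restrict our statements about $\mathcal R_n(\mu)$, for which one may take $e_j=\nu_j$.

Let $\Psi(J)=\sum_{d\le J}\log(1/a_d)$, with $\Psi(0)=0$. For a resolution $h\in(0,1]$, define
\begin{gather*}
D(h)=\min\{d\colon a_d\le h\},\qquad
N(h)=\prod_{d<D(h)}\frac{a_d}{h}=\max_{J\ge0}h^{-J}e^{-\Psi(J)},\\
\eps(h)=\big\{hD(h)^{-1/q}\big\}^m .
\end{gather*}
We call $D(h)$ the effective dimension. Up to a factor exponential in $D(h)$, the quantity $N(h)$ counts the cells of a grid with mesh $h$. Finally, put
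\begin{equation}\label{hn}
h_n=\max_{J\ge0}\ \exp\Big[-\frac{\log n+\Psi(J)}{2m+J}\Big].
\end{equation}
By the second formula for $N$, this is the unique solution of $N(h)=nh^{2m}$.

\subsection{Approximation and estimation framework}

Take $q=\infty$ for the moment and write $D=D(h)$. On a $D$-dimensional cell of side $h$, Taylor's formula gives the error bound $(Dh)^m$. We need the error $h^m$. The network that achieves it is built as follows.
\begin{itemize}
\item[1.] The first layer approximately recovers $e^{CD}$ weighted scores from the reference coefficients. Only the first $D-1$ of them are partitioned.
\item[2.] On each cell we condition the design on a large ellipsoid. The conditional law is log-concave. We fit a polynomial of degree about $D$ with at most $e^{CD}$ monomials.
\item[3.] This polynomial may be large outside the ellipsoid, so we clip it to a band around a coarse Taylor approximation.
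\end{itemize}
The factors $e^{CD}$ are harmless, since multiplying $h$ by a constant divides $N(h)$ by an exponential in $D$. The second step relies on the next proposition, whose constant depends neither on the dimension nor on the law.

\begin{proposition}\label{local}
Let $U$ be a centered log-concave random vector in $\R^p$ with $\sum_de^{\omega_d}U_d^2\le r^2$ almost surely, where $\omega_d\ge1$ and $r>0$. Let $g\in C^m(\R^p)$ satisfy $|\nabla^mg|_2\le\Gamma$ on the support of $U$, and let $T$ be its Taylor polynomial of degree $m-1$ at $0$. For $k\ge1$, put $\ell=r\sqrt{3/k}$ and $\Lambda=\{\alpha\in\mathbb N_0^p\colon\sum_d\omega_d\alpha_d\le k\}$. Then some polynomial $P(u)=\sum_{\alpha\in\Lambda}c_\alpha(u/\ell)^\alpha$ satisfies
\[
\E(g-T-P)^2(U)+e^{-k}\sum_{\alpha\in\Lambda}c_\alpha^2\le C_m\,(r/k)^{2m}\,\Gamma^2 ,
\]
where $C_m$ depends only on $m$.
\end{proposition}

\begin{theorem}\label{upper}
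Suppose that Assumptions~\ref{A1}--\ref{A3} hold. For every $h\in(0,1]$ there are $S\le e^{CD(h)}N(h)$ and $M\le e^{CD(h)}$ such that
\[
\sup_{f_0\in\mathcal C^m_q(\bm w)}\ \inf_{f\in\mathcal F_{S,M}}\|f-f_0\|_\mu\lesssim\eps(h).
\]
\end{theorem}

A product bump on a $J$-dimensional cell has a mean square that is exponentially small in $J$. Such bumps suffice for uniform lower bounds, but they do not give the order of the prediction risk. We use overlapping functions that sum to one, of which a bounded number carry a fixed share of the sum at a typical point. The resulting bound requires only a bounded density.

\begin{theorem}\label{lower}
Let $\mu$ be any design for which $x^{(J)}$, $J\ge1$, has a density bounded by $L$. If $h\in(0,1]$ satisfies $nh^{2m}(42h)^JL\le1$, then
\[
\mathcal R_n(\mu)\ge c\,\big(hJ^{-1/q}\big)^{2m},
\]
where $c>0$ depends only on $m$ and $\sigma$.
\end{theorem}

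The two bounds match, which gives our main result.

\begin{theorem}\label{main}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold. Then, for all $n\ge3$,
\[
\mathcal R_n(\mu)\ \asymp\ \sup_{f_0\in\mathcal C^m_q(\bm w)}\E\|\widehat f_n-f_0\|_\mu^2\ \asymp\ D(h_n)^{-2m/q}\,\max_{J\ge0}\ \exp\Big[-\frac{2m}{2m+J}\{\log n+\Psi(J)\}\Big].
\]
\end{theorem}

The right side is $\eps(h_n)^2$, and it equals \eqref{intro} when $q=\infty$. Both bounds hold for each individual design, with constants that are uniform over designs. Among log-concave laws with a given covariance, no form of dependence changes the risk by more than a constant factor.

The statistical lower bound also shows that Theorem~\ref{upper} cannot be improved.

\begin{corollary}\label{approx}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold. For a budget $V$, put $h=\max_{J\ge1}\exp[-\{\log V+\Psi(J)\}/J]$. For all sufficiently large $V$,
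\[
\sup_{f_0\in\mathcal C^m_q(\bm w)}\ \inf_{SM\le V}\ \inf_{f\in\mathcal F_{S,M}}\|f-f_0\|_\mu\asymp\eps(h).
\]
\end{corollary}

For $q=\infty$ the order is $\max_J\exp[-m\{\log V+\Psi(J)\}/J]$. This is the expression obtained in \cite[Theorem~2]{jiao} as a lower bound for the uniform error. It is the exact order of the mean-square error.

\begin{remark}
Suppose that $e_j=\nu_j$ and that the scores lie in a box centered at the origin, as in \cite{jiao}. The proof of Theorem~\ref{upper} then uses the bounds on $f_0$ only in that box, so they need not hold elsewhere. The upper bounds also extend to $L^2(\mu)$-limits of members of $\mathcal C^m_q(\bm w)$. By projection and mollification, the case $m=1$, $q=2$, $w_d\equiv1$ thus covers all $1$-Lipschitz functionals bounded by one.
\end{remark}

\subsection{Rates under Polynomial and Generalized Exponential Decay}

In this subsection the constants may also depend on the decay profile.

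\begin{corollary}\label{rates}
Suppose that Assumption~\ref{A1} holds and that $1\ge a_1\ge a_2\ge\cdots$. Put $t=\log n$.
\begin{itemize}
\item[(i)] If $w_ds_d\asymp d^{-\beta}$ with $\beta>1-1/q$, then $\mathcal R_n(\mu)\asymp t^{-2m(\beta+1/q)}$.
\item[(ii)] Let $w_ds_d\asymp\exp(-cd^\rho)$, and put $c_\rho=c^{1/(\rho+1)}\{(\rho+1)/\rho\}^{\rho/(\rho+1)}$. If $0<\rho\le1$, then
\[
\mathcal R_n(\mu)\asymp t^{-2m/\{q(\rho+1)\}}\exp\big\{-2mc_\rho t^{\rho/(\rho+1)}\big\}.
\]
If $\rho>1$, then $\log\mathcal R_n(\mu)=-2mc_\rho t^{\rho/(\rho+1)}+O(t^{(\rho-1)/(\rho+1)})$.
\end{itemize}
Under Assumption~\ref{A3}, the same statements hold for the maximal risk of $\widehat f_n$.
\end{corollary}

For $q=\infty$, part (i) gives $(\log n)^{-2m\beta}$. The uniform bound of \cite{jiao} leads to a squared bias of order $(\log n)^{-2m(\beta-1)}$ for networks of size polynomial in $n$, which is larger by the factor $(\log n)^{2m}$. For Lipschitz functionals and eigenvalues $s_d^2\asymp d^{-\tau}$, $\tau>1$, part (i) gives $(\log n)^{-(\tau+1)}$ under every log-concave design.

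Our last result shows that the covariance alone does not determine the rate.

\begin{proposition}\label{counter}
Let $q=\infty$, $\sum_ds_d^2<\infty$ and $w_ds_d\asymp d^{-\beta}$ with $\beta>1$. For every large $n$ there is a design $\mu_n$ with centered, pairwise independent scores $\xi_d\in\{-s_d,s_d\}$ such that
\[
\mathcal R_n(\mu_n)\gtrsim(\log n)^{m}\,(\log n)^{-2m\beta}.
\]
\end{proposition}

\section{Conclusion}\label{conclusion}

For log-concave functional covariates, the products of score magnitude and directional sensitivity determine the minimax prediction risk up to constants. They also determine the mean-square approximation error of ReLU networks. Neither independence of the scores nor knowledge of the principal components is needed. The risk is smaller than uniform approximation suggests, by a power of the effective dimension, and this gain depends on the geometry of the design.

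Our estimator is a global minimizer over networks with unrestricted weights, and we make no claim about gradient-based training. Non-integer smoothness, sequences outside Assumption~\ref{A2} and sharp leading constants are not treated here.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}\setlength{\parskip}{1pt}
\bibitem{adamczak} R. Adamczak, R. Lata{\l}a, A. Litvak, K. Oleszkiewicz, A. Pajor and N. Tomczak-Jaegermann (2014). A short proof of Paouris' inequality. \emph{Canad. Math. Bull.} 57.
\bibitem{adcock} B. Adcock, G. Maier and R. Parhi (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
\bibitem{bartlett} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20.
\bibitem{bizeul} P. Bizeul and B. Klartag (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
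\bibitem{bl} H. Brascamp and E. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.
\bibitem{bgvv} S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou (2014). \emph{Geometry of Isotropic Convex Bodies}. Amer. Math. Soc.
\bibitem{cailow} T. Cai and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.
\bibitem{eldan} R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.
\bibitem{ferraty} F. Ferraty and P. Vieu (2006). \emph{Nonparametric Functional Data Analysis}. Springer.
\bibitem{gkkw} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem{haussler} D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69.
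\bibitem{jiao} S. Jiao (2026). Approximating smooth functionals with ReLU networks. arXiv:2609.15355.
\bibitem{jiaomck} S. Jiao and I. McKeague (2026). Neural network-based nonparametric functional regression under anchored tensor representation. arXiv:2612.04210.
\bibitem{kl} B. Klartag and J. Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35.
\bibitem{kp} B. Klartag and E. Putterman (2023). Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.} 32. arXiv:2107.09496.
\bibitem{leenaor} J. Lee and A. Naor (2005). Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.} 160.
\bibitem{liu} Y. Liu (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
\bibitem{lu} J. Lu, Z. Shen, H. Yang and S. Zhang (2021). Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53.
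\bibitem{mas} A. Mas (2012). Lower bound in regression for functional data by representation of small ball probabilities. \emph{Electron. J. Stat.} 6.
\bibitem{meister} A. Meister (2016). Optimal classification and nonparametric regression for functional data. \emph{Bernoulli} 22.
\bibitem{mpx} G. Miller, R. Peng and S. Xu (2013). Parallel graph decompositions using random shifts. \emph{Proc. SPAA}.
\bibitem{paouris} G. Paouris (2006). Concentration of mass on convex bodies. \emph{Geom. Funct. Anal.} 16.
\bibitem{pitman} J. Pitman and M. Yor (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} 25.
\bibitem{schmidt} J. Schmidt-Hieber (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48.
\bibitem{stone} C. Stone (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.
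\bibitem{yarotsky} D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94.
\bibitem{strong} Gaussian-rate polynomial approximation for strongly log-concave measures. Preprint, arXiv:2612.44755.
\bibitem{score} Learning a distribution can be exponentially easier than learning its score. Preprint, arXiv:2612.27425.
\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theHequation}{appendix.A.\arabic{equation}}
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{oracle}]
The risk is at most $4$, so we may assume that $SM\le n$ and that $n$ exceeds a constant depending on $\sigma$. Put $B=\log n$, $\widetilde Y=[Y]_B$ and $\widetilde f(X)=\E(\widetilde Y\mid X)$. The Gaussian tail bound gives $|\widetilde f-f_0|\le1/n$. Let $\operatorname{pen}(S,M)$ be the penalty in \eqref{estimator}, and define
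\[
L_n(f)=\frac1n\sum_{i=1}^n\big[\{\widetilde Y_i-f(X_i)\}^2-\{\widetilde Y_i-\widetilde f(X_i)\}^2\big].
\]
For $S',M'\le n$, the class $\mathcal F_{S',M'}$ is a union of at most $M'(4M'S'^2)^{S'}$ classes with a fixed depth and a fixed set of free parameters. By Lemma~\ref{lem:net}(b),
\[
\log\mathcal N_1\big(1/(40Bn),\mathcal F_{S',M'}\big)\le CS'M'(\log n)^2 .
\]
Apply Lemma~\ref{lem:gkkw} to each of these $n^2$ classes, with $\alpha=\operatorname{pen}(S',M')$. The exponent there is $-S'M'(\log n)^3/2568$, so each exceptional event has probability at most $n^{-4}$. Outside their union, every $f\in\mathcal F_{S,M}$ satisfies
\[
\|\widehat f_n-\widetilde f\|_\mu^2\le2L_n(\widehat f_n)+\operatorname{pen}(\widehat S,\widehat M)+\frac1n\le2L_n(f)+2\operatorname{pen}(S,M)+\frac3n ,
\]
where $(\widehat S,\widehat M)$ is the selected pair. Since $\E L_n(f)=\|f-\widetilde f\|_\mu^2$ and $|L_n(f)|\le4B^2$, taking expectations proves the claim.
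\end{proof}

\begin{proof}[Proof of Proposition~\ref{local}]
Constants in this proof depend only on $m$. We may assume that $U$ has a density. Otherwise, add an independent vector uniform on a small ball, which changes $r$ and $\Gamma$ by $o(1)$, and pass to a convergent subsequence of the coefficients.

By scaling, assume that $\ell=1$, so that $r^2=k/3$, and that $\Gamma=1$. Replace $g$ by $g-T$. The support of $U$ is convex, contains $0$ and lies in the ball of radius $r$. Hence $|\nabla^jg|_2\le r^{m-j}$ on it for $0\le j\le m$.

Let $P=\sum_\Lambda c_\alpha u^\alpha$ minimize $\E(g-P)^2(U)+e^{-k}|c|_2^2$. Denote the minimum by $\Xi^2$ and put $\psi=g-P$. The normal equations are $\E\psi(U)U^\alpha=e^{-k}c_\alpha$ for $\alpha\in\Lambda$, and therefore
\begin{equation}\label{normal}
\Xi^2=\E\psi(U)g(U).
\end{equation}
We must show that $\Xi\lesssim k^{-m/2}$.

Let $Z_\tau=U+W_\tau$, where $W$ is an independent standard Brownian motion, and put $Q_\tau\psi(y)=\E\{\psi(U)\mid Z_\tau=y\}$. For a random array $A$, write $\|A\|=(\E|A|_2^2)^{1/2}$. Inside this norm, $Q_\tau\psi$ and its derivatives are evaluated at $Z_\tau$.

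\textbf{Step 1 (Smoothing makes the residual small).}
We use a moment expansion as in \cite{cailow}. Let $\gamma_p$ be the standard Gaussian measure and put $\mathsf k(y,u)=\exp(\langle y,u\rangle-|u|_2^2/2)$. The density of $Z_1$ with respect to $\gamma_p$ is $\E\mathsf k(y,U)$. It is at least $e^{-r^2/2}$, by Jensen's inequality and $\E U=0$. Since $\int\mathsf k(y,u)\mathsf k(y,u')\,d\gamma_p(y)=e^{\langle u,u'\rangle}$,
\[
\|Q_1\psi\|^2=\int\frac{\{\E\psi(U)\mathsf k(y,U)\}^2}{\E\mathsf k(y,U)}\,d\gamma_p(y)
\le e^{r^2/2}\sum_{\alpha}\frac{\{\E\psi(U)U^\alpha\}^2}{\alpha!}.
\]
The terms with $\alpha\in\Lambda$ sum to at most $e^{-2k}|c|_2^2$. For the others we use Cauchy--Schwarz and
\[
\sum_{\alpha\notin\Lambda}\frac{U^{2\alpha}}{\alpha!}\le e^{-k}\exp\Big(\sum_de^{\omega_d}U_d^2\Big)\le e^{r^2-k}.
\]
Thus $\|Q_1\psi\|^2\le e^{3r^2/2-k}\,\Xi^2=e^{-k/2}\,\Xi^2$. Since $\|\psi(U)\|\le\Xi$, Lemma~\ref{lem:kp}(b) gives
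\begin{equation}\label{decay}
\|Q_\tau\psi\|\le e^{-k\tau/4}\,\Xi,\qquad0\le\tau\le1 .
\end{equation}

\textbf{Step 2 (Pairing with local polynomials).}
Let $\pi$ be the law of $U$ given $Z_\tau=y$. Tilting $\pi$ by $e^{\langle v,u\rangle}$ gives the conditional law at $y+\tau v$, so
\[
\int\psi e^{\langle v,u\rangle}d\pi=Q_\tau\psi(y+\tau v)\int e^{\langle v,u\rangle}d\pi .
\]
For a polynomial $H$, apply $H(\nabla_v)$ at $v=0$. The Leibniz rule yields
\begin{equation}\label{leibniz}
\int\psi H\,d\pi=\sum_{j\ge0}\frac{\tau^j}{j!}\Big\langle\nabla^jQ_\tau\psi(y),\int\nabla^jH\,d\pi\Big\rangle .
\end{equation}
Fix $j$ and put $A=\nabla^jQ_\tau\psi(y)$. Choose $H$ of degree at most $j$ with $\nabla^jH=A$ and $\int\nabla^iH\,d\pi=0$ for $i<j$. These conditions form a triangular system for its coefficients. Applying Lemma~\ref{lem:kp}(a) $j$ times gives $\int H^2d\pi\le\tau^j|A|_2^2$. Then \eqref{leibniz} and Cauchy--Schwarz give
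\[
|\nabla^jQ_\tau\psi(y)|_2\le j!\,\tau^{-j/2}\Big(\int\psi^2d\pi\Big)^{1/2}.
\]
This argument is valid for any log-concave vector and any bounded function. Apply it to the vector $Z_{\tau/2}$, the function $Q_{\tau/2}\psi$ and the time $\tau/2$. By the Markov property,
\[
\|\nabla^jQ_\tau\psi\|\le j!\,(2/\tau)^{j/2}\,\|Q_{\tau/2}\psi\| .
\]
Now let $H$ be a random polynomial of degree less than $m$ whose coefficients are functions of $(Z_t)_{t\ge\tau}$. The law of $U$ given $(Z_t)_{t\ge\tau}$ is its law given $Z_\tau$. Hence \eqref{leibniz}, the last display and \eqref{decay} imply, for $0<\tau\le1$,
\begin{equation}\label{pair}
|\E\psi(U)H(U)|\le e^{-k\tau/8}\,\Xi\sum_{j<m}(2\tau)^{j/2}\|\nabla^jH(U)\| .
\end{equation}

\textbf{Step 3 (Summation over scales).}
Let $T_\tau$ be the random polynomial of degree less than $m$, with coefficients depending on $Z_\tau$, for which $\E\{\nabla^j(g-T_\tau)(U)\mid Z_\tau\}=0$ for all $j<m$. Repeated use of Lemma~\ref{lem:kp}(a) gives
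\[
\|\nabla^j(g-T_\tau)(U)\|\le\tau^{(m-j)/2},\qquad0\le j<m .
\]
With $\tau_i=2^{-i}$, it follows that $g(U)=T_1(U)+\sum_{i\ge1}(T_{\tau_i}-T_{\tau_{i-1}})(U)$ in $L^2$. Insert this into \eqref{normal}. Apply \eqref{pair} to the first term with $\tau=1$, and to the $i$-th difference with $\tau=\tau_i$. We obtain
\[
\Xi^2\lesssim\Xi\Big\{(1+r)^me^{-k/8}+\sum_{i\ge1}\tau_i^{m/2}e^{-k\tau_i/8}\Big\}\lesssim\Xi\,k^{-m/2}.
\]
Since $k^{-1/2}=\sqrt3\,r/k$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Write $D=D(h)$, $N=N(h)$ and $\eps=\eps(h)$. Let $q'\in[1,2]$ be conjugate to $q$, so that $\beta q'>1$. Put
\[
\theta_d=\min(1,D/d),\qquad b_d=a_d\quad(d<D),\qquad b_d=h\theta_d^\beta\quad(d\ge D).
\]
Since $a_D\le h$, Assumption~\ref{A2} gives $a_d\le Kb_d$ and $\log(1/h)\le K^D$. For each fixed $t>1$ we have $\sum_d\theta_d^t\lesssim D$.

\textbf{Step 1 (Truncation and change of basis).}
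Every $g_p$ is $1$-Lipschitz for $|\cdot|_{q'}$. By the continuity of $f_0$ and Minkowski's inequality,
\[
\|f_0(X)-g_p(x^{(p)})\|_{L^2}\le\Big(\sum_{d>p}a_d^{q'}\Big)^{1/q'}\lesssim a_p\,p^{1/q'} .
\]
For $p\ge K^D$, Assumption~\ref{A2} gives $a_p\le K^2(K^D/p)^\beta h^m$. We can therefore take $p=K^{C_1D}$, with a constant integer $C_1\ge1$, so that the truncation error is $\lesssim K^{-D}h^m\lesssim\eps$. Write $g=g_p$.

Define $z_d=w_d\langle\Pi_jX,\nu_d\rangle$ for $d\le p$. If the two bases coincide, take $j=p$, so that $z=x^{(p)}$. Otherwise take $j=\lceil(K\delta^{-2})^K\rceil$ with $\delta=h^mp^{-(\beta+m+1)}$. In both cases $\E|z-x^{(p)}|_2^2\le\delta^2$. Since $N\ge h^{-2mK}e^{-\Psi(2mK)}\gtrsim h^{-2mK}$, we have $j\le e^{CD}N$. Moreover, $\sqrt p\,\delta\le\eps$, and $\delta\le b_d$ for $d\le p$. Thus $z$ is a centered log-concave vector with
\begin{equation}\label{reduce}
\|f_0(X)-g(z)\|_{L^2}\lesssim\eps,\qquad\Cov(z)\preceq C\operatorname{diag}(b_1^2,\ldots,b_p^2).
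\end{equation}

\textbf{Step 2 (Fine approximation on an ellipsoid).}
As $\beta>1-1/q$, we can fix $\gamma>1/2-1/q$ and $\zeta\in(0,1]$ with $\beta-\gamma-\zeta>1/2$. Let
\[
\mathcal E=\Big\{z\in\R^p\colon\sum_{d\le p}\theta_d^{2(\beta-\gamma-\zeta)}(z_d/b_d)^2\le C_2D\Big\}.
\]
By \eqref{reduce}, the covariance of $(\theta_d^{\beta-\gamma-\zeta}z_d/b_d)_{d\le p}$ has trace $\lesssim D$ and operator norm $\lesssim1$. Lemma~\ref{lem:conv}(a) with $t=\sqrt D$ and Markov's inequality give $\Prob(z\notin\mathcal E)\le e^{-\sqrt D}$ for a large constant $C_2$.

Partition $\R^p$ into cells by a grid of half-open cubes of side $h$ in the first $D-1$ coordinates. If $D=1$, there is one cell. Since $h<a_d$ for $d<D$, the cube of any cell meeting $\mathcal E$ lies in
\[
\Big\{\sum_{d<D}(z_d/a_d)^2\le(1+\sqrt{C_2})^2D\Big\}\subset\R^{D-1}.
\]
This set has volume at most $e^{CD}\prod_{d<D}a_d$. Hence at most $e^{CD}N$ cells meet $\mathcal E$.

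Fix a cell $I$ with $\Prob(z\in I\cap\mathcal E)>0$, and condition on this event. The conditional law is log-concave, and its mean $\bar z$ lies in $I\cap\mathcal E$. Put
\[
U_d=\frac{z_d-\bar z_d}{h\theta_d^\gamma},\qquad\omega_d=1+2\zeta\log(1/\theta_d).
\]
For $d<D$ we have $|U_d|\le1$ and $\omega_d=1$. For $d\ge D$ we have $e^{\omega_d}U_d^2=e\,\theta_d^{2(\beta-\gamma-\zeta)}(z_d-\bar z_d)^2/b_d^2$. Therefore
\[
\sum_de^{\omega_d}U_d^2\le r^2\coloneqq e(1+4C_2)D .
\]
Regard $g$ as a function of $u$. By H\"older's inequality,
\[
|\nabla_u^mg|_2^2=h^{2m}\sum_{d_1,\ldots,d_m}(\theta_{d_1}\cdots\theta_{d_m})^{2\gamma}(\partial_{d_1}\cdots\partial_{d_m}g)^2
\le h^{2m}\big|(\theta_d^{2\gamma})_d\big|_{q/(q-2)}^m\lesssim\eps^2D^m .
\]
Here $q/(q-2)$ is read as $\infty$ for $q=2$ and as $1$ for $q=\infty$. The last inequality uses $2\gamma>1-2/q$. Proposition~\ref{local} with $k=D$ now gives a polynomial whose conditional mean squared error is $\lesssim(r/D)^{2m}\eps^2D^m\lesssim\eps^2$. Let $F_1$ equal this polynomial on each such cell, and zero on all other cells. Then
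\begin{equation}\label{fine}
\E\big[\mathbf 1\{z\in\mathcal E\}(F_1-g)^2(z)\big]\lesssim\eps^2 .
\end{equation}
Since $e^{-\omega_d/\zeta}\le e^{-1}\theta_d^2$, the index set satisfies
\[
|\Lambda|\le e^{D/\zeta}\prod_{d\le p}\big(1-e^{-\omega_d/\zeta}\big)^{-1}\le e^{CD}.
\]
The Taylor part adds at most $(p+1)^m\le e^{CD}$ monomials. Each piece of $F_1$ is thus a polynomial in $z-\bar z$ with at most $e^{CD}$ monomials and degree at most $\max(D,m)$. By Proposition~\ref{local}, its coefficients are at most $e^{CD}(p^\gamma/h)^D$ in absolute value. Also $|\bar z|_\infty\le\sqrt{C_2D}$.

\textbf{Step 3 (Coarse approximation everywhere).}
Let $\varphi(y)=y/(1+|y|)$. For $d<D$, round $\varphi(z_d/a_d)$ toward zero to a multiple $v_d$ of $1/\lceil a_d/h\rceil$, and set $z_d^*=a_d\varphi^{-1}(v_d)$. Then $z_d^*$ takes at most $3a_d/h$ values, each on an interval, and $|z_d^*|\le1/h$. For $d\ge D$, set $z_d^*=0$. The derivative of $\varphi^{-1}$ at $\varphi(y)$ is $(1+|y|)^2$. Hence, for all $d\le p$,
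\[
|z_d-z_d^*|\le h\theta_d^\beta(1+|z_d|/b_d)^2 .
\]
Each fixed moment of $z_d/b_d$ is bounded, by \eqref{reduce} and Lemma~\ref{lem:conv}(a). Minkowski's inequality shows that $|z-z^*|_{q'}$ has $L^{4m}$ norm $\lesssim hD^{1/q'}$.

Let $F_2(z)$ be the Taylor polynomial of $g$ of degree $m-1$ at $z^*$, evaluated at $z$. It has at most $3^DN$ polynomial pieces, and $|g-F_2|\le|z-z^*|_{q'}^m$. Consequently,
\begin{equation}\label{coarse}
\|(g-F_2)(z)\|_{L^4}\lesssim h^mD^{m/q'}=\eps D^m .
\end{equation}

\textbf{Step 4 (Clipping).}
Put $\Delta=\eps D^{2m}$ and $F=F_2+[F_1-F_2]_\Delta$. Thus $F$ is the point of $[F_2-\Delta,F_2+\Delta]$ nearest to $F_1$. Where $|g-F_2|\le\Delta$, we have $|F-g|\le\min(|F_1-g|,2\Delta)$. Elsewhere, $|F-g|\le2|g-F_2|\le2|g-F_2|^2/\Delta$. By \eqref{fine} and \eqref{coarse},
\begin{equation}\label{combined}
\E(F-g)^2(z)\lesssim\eps^2+\Delta^2e^{-\sqrt D}+\Delta^{-2}\eps^4D^{4m}\lesssim\eps^2 .
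\end{equation}

\textbf{Step 5 (Network realization).}
Because $\log(1/h)\le K^D$, we can choose $R=e^{CD}$ with the following properties. We have $p\le R$ and $Re^{-R}\le\eps$. Every piece of $F_1$ and $F_2$ has degree at most $R$ and at most $R$ monomials. Its coefficients and the coordinates of its center are bounded by $e^R$.

Chebyshev's inequality gives $\Prob(|z|_\infty>e^R)\lesssim Re^{-2R}\le\eps^2$. On $[-e^R,e^R]^p$, all partial products in a monomial are at most $e^{CR^2}$. Computing each multiplication to accuracy $e^{-C'R^2}$, with $C'$ large, therefore evaluates a piece to accuracy $e^{-R}$. By Lemma~\ref{lem:net}(a), this takes size and depth at most $R^C$ per piece. Values are carried between layers by $t=t_+-(-t)_+$.

Each cell is described by at most $2D$ inequalities in single coordinates. Replace $\mathbf 1\{t\ge0\}$ by $(\lambda t+1)_+-(\lambda t)_+$, and use complements for strict inequalities. As $\lambda\to\infty$, the probability that all these values are exact tends to one. The conjunction of $i$ bits with sum $s$ is $(s-i+1)_+$. For a bit $\chi$ and $|v|\le\lambda$,
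\[
\chi v=\{v-\lambda(1-\chi)\}_+-\{-v-\lambda(1-\chi)\}_+ .
\]
Take $\lambda$ large and sum over cells. This gives networks within $e^{-R}$ of $F_1$ and $F_2$ outside an event of probability $\lesssim\eps^2$.

The map $[\cdot]_\Delta$ is $1$-Lipschitz and is realized exactly by two ReLU units. Since $|g|\le1$, the final clipping to $[-1,1]$ does not increase the error, and it bounds the error by $2$ on the exceptional event. A first layer with at most $2jp$ weights computes $z$. The whole network has at most $e^{CD}N$ inputs, units and nonzero parameters, and depth at most $e^{CD}$. Together with \eqref{reduce} and \eqref{combined}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
In this proof $x\in\R^J$, and $\mu(u)$ denotes the integral of a function $u$ with respect to the law of $x^{(J)}$.

\textbf{Step 1 (A random partition of unity).}
Let $\kappa(t)=1/\cosh t$, and let $G_v$, $v\in\mathbb Z^J$, be independent standard normal variables. Define
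\[
k_v(x)=\prod_{d=1}^J\kappa(x_d/h-v_d),\qquad
\pi_v=\frac{k_v}{\sum_{v'}k_{v'}},\qquad
\phi_v=\frac{G_v^{-2}k_v^2}{\sum_{v'}G_{v'}^{-2}k_{v'}^2}.
\]
By the Borel--Cantelli lemma, $G_v^{-2}$ almost surely grows at most polynomially in $|v|_2$. The series and their derivatives therefore converge locally uniformly.

Every derivative of $\kappa^2$ is $\kappa^2$ times a polynomial in $\tanh$. A partial derivative of order at most $m$ acts on at most $m$ factors of $k_v^2$. Hence $|\partial^\alpha k_v^2|\le C_mh^{-|\alpha|}k_v^2$ for $|\alpha|\le m$, with $C_m$ independent of $J$.

For signs $\chi_v\in\{-1,1\}$, write $F_\chi=\sum_v\chi_v\phi_v=A/B$, where $B=\sum_vG_v^{-2}k_v^2$. Both $|\partial^\alpha A|$ and $|\partial^\alpha B|$ are at most $C_mh^{-|\alpha|}B$. The quotient rule gives $|\partial^\alpha F_\chi|\le C_m'h^{-|\alpha|}$, and so $|\nabla^jF_\chi|_q\le C_m'(J^{1/q}/h)^j$. Put
\[
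\delta=c_0(hJ^{-1/q})^m,\qquad c_0=\min\{1,\,1/C_m',\,\sigma/\sqrt8\}.
\]
Then $X\mapsto\delta F_\chi(x^{(J)})$ belongs to $\mathcal C^m_q(\bm w)$ for every choice of signs.

\textbf{Step 2 (A few terms dominate at each point).}
The variable $G_v^{-2}$ is $1/2$-stable: $\E\exp(-\lambda G_v^{-2})=\exp(-\sqrt{2\lambda})$. For fixed $x$, the sum $\sum_{v'\ne v}\pi_{v'}^2G_{v'}^{-2}$ therefore has the law of $(1-\pi_v)^2G^{-2}$, with $G$ standard normal and independent of $G_v$. It follows that $\phi_v(x)$ has the law of $(1+b^2T^2)^{-1}$, where $T=G_v/G$ is standard Cauchy and $b=(1-\pi_v)/\pi_v$. Direct integration gives
\begin{equation}\label{cauchy}
\E_G\phi_v=\frac1{1+b}=\pi_v,\qquad\E_G\phi_v^2=\frac{2+b}{2(1+b)^2}\ge\frac{\pi_v}2 .
\end{equation}
Since $\sum_v\phi_v=1$, we have $\sum_v\phi_v^3\ge(\sum_v\phi_v^2)^2$. By Jensen's inequality,
\begin{equation}\label{dominant}
\E_G\sum_v\mu(\phi_v^3)\ge\frac14 .
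\end{equation}

\textbf{Step 3 (The terms have small mass).}
We have $\sum_{i\in\mathbb Z}\kappa(t-i)\ge2/\cosh1>1$, so $\pi_v\le k_v$. Since $0\le\phi_v\le1$, the first identity in \eqref{cauchy} gives
\[
\E_G\,\phi_v(x)\phi_v(x')\le\min\{\pi_v(x),\pi_v(x')\}\le\sqrt{k_v(x)k_v(x')} .
\]
The function $\sqrt\kappa$ is unimodal and is at most $\min(1,\sqrt2e^{-|t|/2})$. Its integral is thus at most $6$, and $\sum_i\sqrt{\kappa(t-i)}\le7$. Hence $\mu(\sqrt{k_v})\le L(6h)^J$ and $\sum_v\mu(\sqrt{k_v})\le7^J$. Integrating over $x$ and $x'$ yields
\begin{equation}\label{collision}
\E_G\sum_v\mu(\phi_v)^2\le\sum_v\mu(\sqrt{k_v})^2\le L(42h)^J .
\end{equation}

\textbf{Step 4 (Bayes risk).}
Fix $(G_v)$, and let $f_0=\delta F_\chi$ with independent uniform signs. Let $\vartheta_v$ be the expected conditional variance of $\chi_v$ given the data and all other signs. Given the covariates and the other signs, the data reduce to one observation $\sqrt\lambda\,\chi_v+\eta$, where $\eta$ is standard normal and $\lambda=\delta^2\sigma^{-2}\sum_i\phi_v(x_i^{(J)})^2$. The expected posterior variance in this experiment is $1-\E\tanh(\lambda+\sqrt\lambda\,\eta)$. This is at least $1-\lambda$, because $\tanh$ is odd and $1$-Lipschitz. Therefore
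\[
\vartheta_v\ge1-n\delta^2\sigma^{-2}\mu(\phi_v).
\]
Consider a test point whose first $J$ weighted scores are $x$. Revealing the other signs can only lower the Bayes error. For every $v$, the Bayes squared error at this point is thus at least $\delta^2\phi_v(x)^2\vartheta_v$. Average this bound over $v$ with weights $\phi_v(x)$, and integrate over the test point. We obtain
\[
\mathcal R_n(\mu)\ge\delta^2\sum_v\mu(\phi_v^3)\vartheta_v
\ge\delta^2\Big\{\sum_v\mu(\phi_v^3)-\frac{n\delta^2}{\sigma^2}\sum_v\mu(\phi_v)^2\Big\}.
\]
This holds for almost every $(G_v)$. Take expectations and use \eqref{dominant}, \eqref{collision} and $\delta^2\le\sigma^2h^{2m}/8$. The hypothesis on $h$ gives $\mathcal R_n(\mu)\ge\delta^2/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Lower bound.} Put $J=D(h_n)-1$. If $J=0$, then $n=h_n^{-2m}\le a_1^{-2m}\lesssim1$, and testing between the constants $1$ and $-1$ gives $\mathcal R_n(\mu)\gtrsim1$. If $J\ge1$, Assumption~\ref{A1} and Lemma~\ref{lem:conv}(b) bound the density of $x^{(J)}$ by $L=C_3^Je^{\Psi(J)}$, where $C_3\ge1$ depends only on $K$. For $h=h_n/(42C_3)$,
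\[
nh^{2m}(42h)^JL\le nh_n^{2m}/N(h_n)=1 .
\]
Theorem~\ref{lower} gives $\mathcal R_n(\mu)\gtrsim\eps(h_n)^2$.

\emph{Change of resolution.} Let $A\ge1$ and $Ah\le1$, and put $D=D(Ah)$. For $d\ge D$ we have $a_d\le KAh(D/d)^\beta$. Hence $D\le D(h)\le C_AD$, where $C_A$ may also depend on $A$. In addition, $\log(1/h)\le K^D+\log A$ and $N(h)\le h^{-D(h)}$. These facts and the definition of $N$ give
\begin{equation}\label{scaling}
N(Ah)\le A^{1-D}N(h),\qquad\eps(Ah)\le C_A\eps(h),\qquad\log\{N(h)h^{-2m}\}\le C_ADK^D .
\end{equation}

\emph{Upper bound.} Let $C_4$ be the constant in the size bounds of Theorem~\ref{upper}, and put $A=2K^7e^{2C_4}$. If $Ah_n>1$, then $D(h_n)\lesssim1$ and $\eps(h_n)\gtrsim1$, so the bound is trivial. Otherwise, apply Theorem~\ref{upper} at resolution $Ah_n$, and put $D=D(Ah_n)$. By \eqref{scaling}, the approximation error is $\lesssim\eps(h_n)$. Since $n=N(h_n)h_n^{-2m}$, the same inequalities give
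\[
\frac{SM(\log n)^7}{n}\lesssim e^{2C_4D}A^{-D}(DK^D)^7h_n^{2m}=D^72^{-D}h_n^{2m}\lesssim\eps(h_n)^2 .
\]
The last step uses $D(h_n)\lesssim D$. Proposition~\ref{oracle} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{approx}]
The number $h$ solves $N(h)=V$. As $V\to\infty$, we have $h\to0$ and $D(h)\to\infty$.

For the upper bound, apply Theorem~\ref{upper} at resolution $Ah$ with $A=e^{4C_4}$. Once $D=D(Ah)\ge2$, \eqref{scaling} gives $SM\le e^{2C_4D}A^{1-D}V\le V$ and an error $\lesssim\eps(h)$.

For the lower bound, put $A=2K^7$, $h'=h/A$, $D=D(h)$ and $n=\lfloor N(h')h'^{-2m}\rfloor$. Then $h_n\ge h'$. Since $\eps(\cdot)$ is nondecreasing, $\mathcal R_n(\mu)\gtrsim\eps(h')^2\gtrsim\eps(h)^2$. By \eqref{scaling} with $h'$ in place of $h$,
\[
V(\log n)^7/n\lesssim D^72^{-D}h^{2m}=o\{\eps(h)^2\}.
\]
Let $E_V$ be the approximation error in the statement. Proposition~\ref{oracle} gives $\mathcal R_n(\mu)\lesssim E_V^2+V(\log n)^7/n$. Hence $E_V\gtrsim\eps(h)$ for large $V$.
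\end{proof}

\begin{proof}[Proof of Corollary~\ref{rates}]
In case (i), $D(h)\asymp h^{-1/\beta}$ and $\log N(h)=\sum_d\{\log(a_d/h)\}_+\asymp h^{-1/\beta}$ as $h\to0$. The identity $t=\log N(h_n)+2m\log(1/h_n)$ gives $h_n\asymp t^{-\beta}$ and $D(h_n)\asymp t$.

In case (ii), put $u=J+2m$. Then $\Psi(J)=cu^{\rho+1}/(\rho+1)+O(u^\rho+u)$, and \eqref{hn} becomes
\[
\log(1/h_n)=\min_{u\in\mathbb N,\,u\ge2m}\Big\{\frac tu+\frac{cu^\rho}{\rho+1}+O(1+u^{\rho-1})\Big\}.
\]
Over real $u>0$, the first two terms have minimum $c_\rho t^{\rho/(\rho+1)}$, attained at $u_*=\{(\rho+1)t/(\rho c)\}^{1/(\rho+1)}$. Rounding $u_*$ changes their sum by $O(u_*^{\rho-1})$, and the minimizer of the full expression is of order $u_*$. Thus
\[
\log(1/h_n)=c_\rho t^{\rho/(\rho+1)}+O\big(1+t^{(\rho-1)/(\rho+1)}\big),\qquad D(h_n)\asymp t^{1/(\rho+1)} .
\]
Both cases now follow from Theorem~\ref{main}.
\end{proof}

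\begin{proof}[Proof of Proposition~\ref{counter}]
Let $k=\lceil\log_2(2n)\rceil$ and $D=8k$, and draw a $k\times D$ binary matrix uniformly at random. Its columns are distinct and nonzero with probability at least $1-D^22^{-k}$. By Hoeffding's inequality, every nontrivial combination of its rows over $\mathbb F_2$ has weight at least $D/4$ with probability at least $1-(2/e)^k$. For large $n$, fix a matrix with both properties.

Write its row space in signs. This is a set of $2^k$ vectors in $\{-1,1\}^D$ at mutual Hamming distance at least $D/4$. The coordinates of a uniformly chosen member are centered and pairwise independent. Let $(\xi_d/s_d)_{d\le D}$ be such a member, and let the remaining $\xi_d/s_d$ be independent signs.

The $2^k$ possible values $y$ of $x^{(D)}$ are at Euclidean distance at least $2r$, where $r=\sqrt D\min_{d\le D}a_d/2\asymp(\log n)^{1/2-\beta}$. Fix a smooth $\psi\colon\R\to[0,1]$ with $\psi(0)=1$ that vanishes on $[1,\infty)$. The functions $\psi(|x-y|_2^2/r^2)$ are nonzero on disjoint balls. Their partial derivatives of order $j\le m$ are at most $C_mr^{-j}$. Since $r\le1$ for large $n$, the functions
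\[
c_mr^m\sum_y\chi_y\,\psi(|x-y|_2^2/r^2),\qquad\chi_y\in\{-1,1\},
\]
belong to $\mathcal C^m_\infty(\bm w)$ for a small constant $c_m>0$. Choose the signs independently and uniformly. With probability at least $1-n2^{-k}\ge1/2$, the value $y$ of the test point does not occur in the sample. Its sign is then independent of the data, so the Bayes risk is at least $c_m^2r^{2m}/2$.
\end{proof}

We end with the published results used above.

\begin{lemma}\label{lem:kp}
Let $U$ have a log-concave density on $\R^p$, and let $Z_\tau=U+W_\tau$ with $W$ an independent standard Brownian motion.

(a) (Brascamp--Lieb \cite{bl}; see \cite[(29)]{kp}.) The law $\pi$ of $U$ given $Z_\tau=y$ satisfies $\operatorname{Var}_\pi(u)\le\tau\int|\nabla u|_2^2\,d\pi$ for every $C^1$ function $u\in L^2(\pi)$.

(b) (Theorem 2.4 in \cite{kp}.) Suppose that $\psi(U)$ and $\nabla\psi(U)$ are square integrable and that $\psi(U)$ is not almost surely zero. Then $\tau\mapsto\log\E[\E\{\psi(U)\mid Z_\tau\}^2]$ is convex on $[0,\infty)$.
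\end{lemma}

\begin{lemma}\label{lem:conv}
There is an absolute constant $C$ such that every centered log-concave vector $Z$ in $\R^J$, with covariance $\Sigma$, has the following properties.

(a) (Paouris \cite{paouris}; see \cite{adamczak}.) For $t\ge1$, $(\E|Z|_2^t)^{1/t}\le C\{(\operatorname{tr}\Sigma)^{1/2}+t\|\Sigma\|_{\mathrm{op}}^{1/2}\}$.

(b) (Klartag--Lehec \cite{kl}; for the formulation with densities see \cite[Chapter~2]{bgvv}.) If $\Sigma$ is invertible, the density of $Z$ is at most $C^J(\det\Sigma)^{-1/2}$.
\end{lemma}

Let $\mathcal N_1(\delta,\mathcal F)$ be the supremum, over samples of size $n$, of the $\delta$-covering number of $\mathcal F$ in the empirical $L^1$ distance.

\begin{lemma}\label{lem:net}
(a) (Proposition 3 in \cite{yarotsky}.) For $B\ge2$ and $\delta\in(0,1)$, a ReLU network of size and depth $O\{\log(B/\delta)\}$ approximates $(u,v)\mapsto uv$ on $[-B,B]^2$ to accuracy $\delta$.

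(b) (\cite{bartlett,haussler}.) A fixed ReLU architecture with $S$ parameters and $M$ hidden layers has pseudo-dimension $O\{SM\log(2S)\}$. If $\mathcal F$ has pseudo-dimension at most $V\ge1$, its members clipped to $[-1,1]$ form a class with $\log\mathcal N_1(\delta,\cdot)=O\{V\log(2/\delta)\}$ for $\delta\in(0,1)$.
\end{lemma}

\begin{lemma}[Theorem 11.4 in \cite{gkkw}, with $\epsilon=1/2$ and $\beta=1/n$]\label{lem:gkkw}
Let $\widetilde Y$ and all $f\in\mathcal F$ be bounded by $B\ge1$ in absolute value. Define $\widetilde f$ and $L_n$ as in the proof of Proposition~\ref{oracle}. For every $\alpha>0$,
\[
\Prob\Big\{\exists f\in\mathcal F\colon\|f-\widetilde f\|_\mu^2\ge2L_n(f)+\alpha+\frac1n\Big\}
\le14\,\mathcal N_1\Big(\frac1{40Bn},\mathcal F\Big)\exp\Big(-\frac{\alpha n}{2568B^4}\Big).
\]
The result is stated in \cite{gkkw} for Euclidean covariates, but its proof uses no property of the covariate space.
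\end{lemma}

\end{document}
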